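\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rk}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\EE}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Dc}{\mathcal D}
\newcommand{\etab}{\overline{\eta}}
\newcommand{\thetab}{\overline{\theta}}
\newcommand{\sumW}{\sum_{s\in S^W}}
\newcommand{\sumP}{\sum_{s\in S^P}}

\title{A direct proof of stability for continuous-time quantum filters
with measurement imperfections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-dimensional quantum system observed through imperfect
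diffusive and counting detectors, and a filter that uses the same model and the
same measurement record but starts from an arbitrary state. Amini, Pellegrini
and Rouchon showed, by passing to the limit from discrete time, that the
fidelity between the true and estimated states is a submartingale. We give a
short proof of their theorem in continuous time. Freezing the nonlinear
coefficients of the Stochastic Master Equation (SME) along the true trajectory
gives a linear equation. Starting at any given time, the trace of one positive
solution of this equation is a supermartingale that bounds one minus the
fidelity from above, with equality at the starting time. No approximation,
change of probability or derivative of the fidelity is needed.
\end{abstract}

\section{Introduction}

In the theory of continuous quantum measurement developed by
Davies~\cite{Davies} and Belavkin~\cite{Belavkin}, the conditional state
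$\rho_t$ of an observed system solves a Stochastic Master Equation (SME);
see~\cite{BG}. An observer who does not know $\rho_0$ can feed the recorded
signals into the same equation, started from a guess $\rho^e_0$. Whether the
resulting estimate $\rho^e_t$ approaches $\rho_t$ depends on the
model~\cite{vanHandel}. The stability property studied here is weaker, and says
that the fidelity
\begin{equation}\label{eq:fidelity}
F(\rho,\rho^e)=\Big(\Tr\sqrt{\sqrt{\rho}\,\rho^e\sqrt{\rho}}\,\Big)^2
\end{equation}
does not decrease on average.

For a pure true state under perfect diffusive observation, this was obtained
in~\cite{Diosi} by It\^o calculus. For mixed states, it was proved in discrete
time in~\cite{Rouchon,Somaraju}, and for a diffusive SME in~\cite{AMR} by two
successive approximations. Amini, Pellegrini and Rouchon~\cite[Theorem~5]{APR}
proved it for finite-dimensional jump-diffusion SMEs with inefficient detectors,
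dark counts and misassigned counts. They construct approximating Markov chains,
invoke tightness, show that the generators converge, and carry the discrete-time
theorem to the limit. The continuous-time proofs for mixed states that we know
of all rest on such approximations. A recent review is~\cite[Section~4.2]{Liang}.

Theorem~\ref{thm:main} below is the theorem of~\cite{APR}, for the same
equations and the same range of parameters. Our proof uses one linear equation,
obtained by freezing the nonlinear coefficients of the SME at their values along
$\rho_t$. Both the true state and a scalar multiple $q\rho^e$ of the estimate
solve this equation. Given a time $t$, we choose a third solution $X$, with
$\Tr X_t=f:=\sqrt{F(\rho_t,\rho^e_t)}$, such that
\[
\Delta=\rho-f\,(X+X^\dag)+f^2q\,\rho^e
\]
is positive and satisfies
\[
\Tr\Delta_t=1-F(\rho_t,\rho^e_t),\qquad
\Tr\Delta_\tau\geq 1-F(\rho_\tau,\rho^e_\tau)\quad(\tau\geq t).
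\]
The trace of a positive solution cannot increase on average, and the theorem
follows.

The ingredients have well-known origins. Linear SMEs and the complete positivity
of their propagators are classical~\cite{BB,BH,BG}; see
also~\cite[Section~2]{GPT}. They are usually considered under a reference
probability. Our equation is the usual one divided by the likelihood of the true
state, a normalization also used in parameter estimation~\cite{GM}, and it lets
us stay under the physical probability. The choice of $X_t$ comes from the
block-matrix form of Uhlmann's theorem~\cite{Uhlmann}, given by Watrous and
independently by Killoran~\cite[Section~2.1]{Watrous}. Following an optimal
overlap through the measurement is the idea of Rouchon's discrete-time
proof~\cite{Rouchon}. Our contribution is to combine these ideas in the single
supermartingale $\Tr\Delta$. We prove all that we need from them; in particular,
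we assume neither the discrete-time theorem nor the monotonicity of the fidelity
under quantum channels.

There are two main sections. Section~\ref{sec:filters} describes the filters and
states, in Proposition~\ref{pr:linear}, three properties of the linear equation.
Section~\ref{sec:stability} deduces Theorem~\ref{thm:main} from them and then
proves the proposition. Section~\ref{sec:conclusion} contains brief concluding
comments.

\section{Continuous-time filters}\label{sec:filters}

\subsection{Imperfect measurements}\label{sec:model}

Let $\Dc$ be the set of $N\times N$ density matrices, with $N<\infty$.
Throughout, a positive matrix means a positive semidefinite one. The indices
range over $\mu\in\{1,\dots,m_P\}$, $\nu\in\{m_P+1,\dots,m_P+m_W\}$ and
$\xi\in\{1,\dots,m_P+m_W\}$. The model of~\cite{APR} has the following data.
\begin{itemize}
\item A Hermitian matrix $H$ and arbitrary matrices $V_\xi$ define
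\[
\Lc(X)=-i[H,X]+\sum_\xi\Big(V_\xi XV_\xi^\dag
-\tfrac12\big(V_\xi^\dag V_\xi X+XV_\xi^\dag V_\xi\big)\Big).
\]
\item The counting detectors form a finite set $S^P$. They have parameters
$\thetab_s\geq0$ and $\etab_{s,\mu}\geq0$, with $\sumP\etab_{s,\mu}\leq1$ for
every $\mu$. We set
\[
\Jc_s(X)=\thetab_sX+\sum_\mu\etab_{s,\mu}V_\mu XV_\mu^\dag .
\]
\item The diffusive detectors form a finite set $S^W$, disjoint from $S^P$. They
have efficiencies $\etab_s\in[0,1]$ and real coefficients $c_{s,\nu}$, with
$\sum_\nu c_{s,\nu}c_{s',\nu}=\delta_{s,s'}$. We set
\[
B_s=\sqrt{\etab_s}\,\sum_\nu c_{s,\nu}V_\nu .
\]
\end{itemize}

We work on a probability space whose filtration $(\Gc_t)$ satisfies the usual
conditions. The true state $\rho_t$ and the estimate $\rho^e_t$ are adapted
c\`adl\`ag processes with values in $\Dc$. Define the bounded predictable
processes
\[
\beta_s(t)=\Tr\big((B_s+B_s^\dag)\rho_{t-}\big)\quad(s\in S^W),\qquad
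\lambda_s(t)=\Tr\Jc_s(\rho_{t-})\quad(s\in S^P),
\]
and define $\beta^e_s,\lambda^e_s$ in the same way from $\rho^e$. The two states
satisfy
\begin{align}
d\rho={}&\Lc(\rho)\,dt
+\sumW\big(B_s\rho+\rho B_s^\dag-\beta_s\rho\big)\,dW_s
+\sumP\Big(\frac{\Jc_s(\rho)}{\lambda_s}-\rho\Big)(dN_s-\lambda_s\,dt),
\label{eq:rho}\\
d\rho^e={}&\Lc(\rho^e)\,dt
+\sumW\big(B_s\rho^e+\rho^eB_s^\dag-\beta^e_s\rho^e\big)(dy_s-\beta^e_s\,dt)
\nonumber\\
&\qquad+\sumP\Big(\frac{\Jc_s(\rho^e)}{\lambda^e_s}-\rho^e\Big)
(dN_s-\lambda^e_s\,dt),
\label{eq:rhoe}
\end{align}
where
\begin{itemize}
\item the $W_s$ are independent standard $(\Gc_t)$-Wiener processes, and the
diffusive signals are $dy_s=dW_s+\beta_s\,dt$;
\item the $N_s$ are counting processes without common jumps, and $N_s$ has
$(\Gc_t)$-intensity $\lambda_s$; a jump of $N_s$ is called a \emph{click} of
detector $s$;
\item here and below, processes in an integrand are evaluated at their left
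limits.
\end{itemize}
These are the equations of~\cite[Theorems~4 and~5]{APR} in shorter notation.
Since the intensities are bounded, a bounded time interval contains finitely
many clicks almost surely.

\begin{rk}\label{rk:zero}
The denominators can vanish. The $dt$ part of a counting term is always read as
$-(\Jc_s(\rho)-\lambda_s\rho)\,dt$, and likewise for $\rho^e$. Almost surely,
detector $s$ never clicks when $\lambda_s=0$, and we put $\lambda_s^{-1}=0$ at
such times. It may click when $\lambda^e_s=0$. Equation~\eqref{eq:rhoe} then
gives no value for the new estimate, and we allow any adapted choice in $\Dc$.
In all cases,
\begin{equation}\label{eq:click}
\lambda^e_s\,\rho^e_t=\Jc_s(\rho^e_{t-})\qquad\text{at a click of detector }s,
\end{equation}
because a positive matrix of trace zero is zero.
\end{rk}

Apart from It\^o's product rule, we use two textbook facts of stochastic
calculus.
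\begin{itemize}
\item[(A)] If $S$ is a square matrix of semimartingales, the linear system
$dx=(dS)\,x$ has a unique adapted c\`adl\`ag solution on $[t,\infty)$ for each
$\Gc_t$-measurable initial value~\cite[Chapter~V, Theorem~7]{Protter}.
\item[(B)] If $h$ is predictable and $\EE\int_0^\tau|h|\lambda_s\,du<\infty$ for
all $\tau$, then $\int h\,(dN_s-\lambda_s\,du)$ is a
martingale~\cite[Chapter~II, T8]{Bremaud}.
\end{itemize}

\subsection{Linear filters}

Fix $t\geq0$, and keep $\beta_s$ and $\lambda_s$ as they are given by the true
trajectory. For times $u\geq t$ and an unknown $N\times N$ complex matrix $X_u$,
consider the equation
\begin{multline}\label{eq:lin}
dX=\Big(\Lc(X)-\sumP\big(\Jc_s(X)-\lambda_sX\big)\Big)du
+\sumW\big(B_sX+XB_s^\dag-\beta_sX\big)\,dW_s\\
+\sumP\big(\lambda_s^{-1}\Jc_s(X)-X\big)\,dN_s .
\end{multline}
It is linear in $X$. Fact~(A) applies to it, since $\int\lambda_s^{-1}dN_s$ is a
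finite sum on bounded intervals. Adjoints of solutions are solutions, and so are
linear combinations of solutions with $\Gc_t$-measurable coefficients.

\begin{pr}\label{pr:linear}
In the setting of Section~\ref{sec:model}, equation~\eqref{eq:lin} has the
following properties.
\begin{enumerate}
\item[\textup{(i)}] The true state $\rho_u$ is a solution. There is a real
process $q_u$, with $q_t=1$, such that $q_u\rho^e_u$ is a solution.
\item[\textup{(ii)}] Let $Z_u$ be a $2N\times2N$ matrix whose four $N\times N$
blocks are solutions. If $Z_t\geq0$, then $Z_u\geq0$ for all $u\geq t$.
\item[\textup{(iii)}] If $\Delta_u\geq0$ is a solution and $\Tr\Delta_t\leq1$,
then $\EE(\Tr\Delta_\tau\,|\,\Gc_t)\leq\Tr\Delta_t$ for all $\tau\geq t$.
\end{enumerate}
\end{pr}

The proof is in Section~\ref{sec:proof}.

\section{Stability of the filters}\label{sec:stability}

\subsection{Fidelity and block matrices}

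All we need to know about the fidelity is the following
lemma~\cite{Uhlmann,Watrous}, whose proof we include.

\begin{lem}\label{lem:block}
For positive $N\times N$ matrices $P$ and $Q$,
\[
\Tr\sqrt{\sqrt P\,Q\sqrt P}
=\max\left\{\re\Tr X\;:\;
\begin{pmatrix}P&X\\X^\dag&Q\end{pmatrix}\geq0\right\}.
\]
A maximizer can be chosen as a Borel function of $(P,Q)$.
\end{lem}

\begin{proof}
Put $T=\sqrt Q\sqrt P$ and $|T|=\sqrt{T^\dag T}$, so that the left side is
$\Tr|T|$. If the block matrix is positive, factoring it gives $N\times2N$
matrices $A_1,A_2$ with $P=A_1A_1^\dag$, $Q=A_2A_2^\dag$ and $X=A_1A_2^\dag$. By
polar decomposition, $A_1=\sqrt P\,U_1$ and $A_2=\sqrt Q\,U_2$, where $U_1,U_2$
have operator norm at most one. Hence
$\re\Tr X=\re\Tr(U_1U_2^\dag T)\leq\Tr|T|$.

Conversely, let $U=\lim_{\varepsilon\downarrow0}T(|T|+\varepsilon I)^{-1}$ be
the polar factor of $T$. It is a Borel function of $(P,Q)$, with $\|U\|\leq1$
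and $U^\dag T=|T|$. The matrix $X=\sqrt P\,U^\dag\sqrt Q$ has trace $\Tr|T|$.
Its block matrix is positive, being obtained from
$\left(\begin{smallmatrix}I&U^\dag\\U&I\end{smallmatrix}\right)\geq0$ by
multiplication on both sides by $\operatorname{diag}(\sqrt P,\sqrt Q)$.
\end{proof}

\subsection{The submartingale property}

\begin{thm}\label{thm:main}
Let $(\rho_t,\rho^e_t)$ be any $\Dc\times\Dc$-valued solution
of~\eqref{eq:rho} and~\eqref{eq:rhoe}, with parameters and driving processes as
in Section~\ref{sec:model}. Then $F_t:=F(\rho_t,\rho^e_t)$ is a submartingale
for $(\Gc_t)$, and also for
$\Fc_t=\sigma\{(\rho_u,\rho^e_u):u\leq t\}$. In particular, for the Markov
process $(\rho_t,\rho^e_t)$ considered in~\cite{APR},
\[
\EE(F_\tau\,|\,\Fc_t)=\EE\big(F_\tau\,|\,(\rho_t,\rho^e_t)\big)\geq F_t
\qquad\text{for all }\tau\geq t.
\]
\end{thm}

\begin{proof}
Fix $t\leq\tau$ and put $f=\sqrt{F_t}\in[0,1]$. Let $X_t$ be the
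$\Gc_t$-measurable maximizer given by Lemma~\ref{lem:block} for
$(\rho_t,\rho^e_t)$, so that $\re\Tr X_t=f$. Let $X_u$ be the solution
of~\eqref{eq:lin} starting from it. By parts (i) and (ii) of
Proposition~\ref{pr:linear},
\[
Z_u=\begin{pmatrix}\rho_u&X_u\\X_u^\dag&q_u\rho^e_u\end{pmatrix}\geq0
\qquad(u\geq t).
\]
In particular $q_u\geq0$, and Lemma~\ref{lem:block} gives
$\re\Tr X_u\leq\sqrt{q_uF_u}$. The matrix
\[
\Delta_u=\begin{pmatrix}I&-fI\end{pmatrix}Z_u\begin{pmatrix}I\\-fI\end{pmatrix}
=\rho_u-f\,(X_u+X_u^\dag)+f^2q_u\rho^e_u
\]
is a positive solution of~\eqref{eq:lin}. Its trace satisfies
$\Tr\Delta_t=1-2f^2+f^2=1-F_t$ and
\[
\Tr\Delta_\tau\geq1-2f\sqrt{q_\tau F_\tau}+f^2q_\tau
=1-F_\tau+\big(\sqrt{F_\tau}-f\sqrt{q_\tau}\big)^2\geq1-F_\tau .
\]
Part (iii) now yields
\[
\EE(1-F_\tau\,|\,\Gc_t)\leq\EE(\Tr\Delta_\tau\,|\,\Gc_t)\leq\Tr\Delta_t=1-F_t .
\]
This is the claim for $(\Gc_t)$. Conditioning further on $\Fc_t$ gives the claim
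for $(\Fc_t)$. The equality in the statement is the Markov property, which is
used nowhere else.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:linear}}\label{sec:proof}

\subsubsection*{Proof of (i)}

For $X=\rho$, equation~\eqref{eq:lin} is~\eqref{eq:rho}. For the estimate, put
$\gamma_s=\beta^e_s-\beta_s$, so that $dy_s-\beta^e_s\,du=dW_s-\gamma_s\,du$.
Define $q$ by $q_t=1$ and
\[
dq=q\Big(\sumW\gamma_s\,dW_s+\sumP(\lambda_s-\lambda^e_s)\,du
+\sumP\big(\lambda_s^{-1}\lambda^e_s-1\big)\,dN_s\Big).
\]
Between clicks, $d(q\rho^e)=q\,d\rho^e+\rho^e\,dq+dq\,d\rho^e$, where
\[
dq\,d\rho^e=q\sumW\gamma_s\big(B_s\rho^e+\rho^eB_s^\dag-\beta^e_s\rho^e\big)\,du .
\]
This cancels the terms of $q\,d\rho^e$ that come from $-\gamma_s\,du$. Adding
$\rho^e\,dq$ then replaces $\lambda^e_s$ by $\lambda_s$ and $\beta^e_s$ by
$\beta_s$:
\[
d(q\rho^e)=q\Big(\Lc(\rho^e)-\sumP\big(\Jc_s(\rho^e)-\lambda_s\rho^e\big)\Big)du
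+q\sumW\big(B_s\rho^e+\rho^eB_s^\dag-\beta_s\rho^e\big)\,dW_s .
\]
At a click of detector $s$, \eqref{eq:click} gives
\[
q_u\rho^e_u=\lambda_s^{-1}q_{u-}\lambda^e_s\rho^e_u
=\lambda_s^{-1}\Jc_s(q_{u-}\rho^e_{u-}).
\]
Thus $q\rho^e$ solves~\eqref{eq:lin}.\qed

\subsubsection*{Proof of (ii)}

The part of the dissipation that no detector records is
\[
\Rc(X)=\sum_\mu\Big(1-\sumP\etab_{s,\mu}\Big)V_\mu XV_\mu^\dag
+\sum_{\nu,\nu'}M_{\nu,\nu'}V_\nu XV_{\nu'}^\dag,
\qquad
M_{\nu,\nu'}=\delta_{\nu,\nu'}-\sumW\etab_sc_{s,\nu}c_{s,\nu'} .
\]
The coefficients in the first sum are nonnegative. The real symmetric matrix $M$
is positive by Bessel's inequality, since the vectors $(c_{s,\nu})_\nu$ are
orthonormal and $\etab_s\leq1$. Diagonalizing $M$ shows that $\Rc$, like each
$\Jc_s$, is a finite sum of maps $X\mapsto AXA^\dag$.

Put $C_s=B_s-\frac12\beta_sI$ and
\[
K=-iH-\tfrac12\sum_\xi V_\xi^\dag V_\xi
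+\tfrac12\sumP(\lambda_s-\thetab_s)I
+\sumW\big(\tfrac12\beta_sB_s-\tfrac18\beta_s^2I\big).
\]
Since
$C_sXC_s^\dag=B_sXB_s^\dag-\frac12\beta_s(B_sX+XB_s^\dag)+\frac14\beta_s^2X$,
equation~\eqref{eq:lin} reads, between clicks,
\begin{equation}\label{eq:between}
dX=\Big(KX+XK^\dag+\sumW C_sXC_s^\dag+\Rc(X)\Big)du
+\sumW\big(C_sX+XC_s^\dag\big)\,dW_s .
\end{equation}
A click of detector $s$ replaces $X$ by $\lambda_s^{-1}\Jc_s(X)$. The block
matrix $Z$ obeys the same rules, with each coefficient matrix $A$ replaced by
$\operatorname{diag}(A,A)$. We keep the same letters for these doubled
coefficients. The maps $\Rc$ and $\Jc_s$ then preserve the positivity of
$2N\times2N$ matrices.

We solve for $Z$ by variation of constants. Let $G$ and $\Gamma$ be the
continuous solutions of
\[
dG=\Big(K\,du+\sumW C_s\,dW_s\Big)G,\qquad
d\Gamma=\Gamma\Big(\Big(\sumW C_s^2-K\Big)du-\sumW C_s\,dW_s\Big),
\]
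with $G_t=\Gamma_t=I$. The product rule gives $d(\Gamma G)=0$, so
$\Gamma=G^{-1}$. Define an adapted process $Y$, path by path, by $Y_t=Z_t$ and
\[
\begin{aligned}
\frac{dY_u}{du}&=\Gamma_u\,\Rc\big(G_uY_uG_u^\dag\big)\,\Gamma_u^\dag
&&\text{between clicks},\\
Y_u&=\lambda_s^{-1}\,\Gamma_u\,\Jc_s\big(G_uY_{u-}G_u^\dag\big)\,\Gamma_u^\dag
&&\text{at a click of detector }s.
\end{aligned}
\]
Both right-hand sides are linear in $Y$ and preserve positivity. From a positive
initial value, the Picard iterates of the ordinary differential equation are
therefore positive, and so is their limit. Induction on the number of clicks
gives $Y_u\geq0$ for all $u\geq t$.

As $Y$ has finite variation and $G$ is continuous, the product rule gives
\[
d(GYG^\dag)=(dG)\,YG^\dag+GY\,(dG)^\dag+(dG)\,Y\,(dG)^\dag+G\,(dY)\,G^\dag .
\]
Hence $GYG^\dag$ satisfies~\eqref{eq:between} between clicks, and has the
required jumps. By uniqueness in~(A), $Z_u=G_uY_uG_u^\dag\geq0$.\qed

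\subsubsection*{Proof of (iii)}

Put $h_s=\lambda_s^{-1}\Tr\Jc_s(\Delta_{u-})-\Tr\Delta_{u-}$. Taking the trace
of~\eqref{eq:lin} and using $\Tr\Lc(\Delta)=0$, we get
\begin{multline*}
d\Tr\Delta=\sumW\Tr\big((B_s+B_s^\dag-\beta_sI)\Delta\big)\,dW_s
+\sumP h_s\,(dN_s-\lambda_s\,du)\\
-\sumP\mathbf 1_{\{\lambda_s=0\}}\Tr\Jc_s(\Delta)\,du .
\end{multline*}
The last term is nonpositive because $\Delta\geq0$. Let
$T_n=\inf\{u\geq t:\Tr\Delta_u>n\}$. On $(t,T_n]$ the matrix $\Delta_{u-}$ is
bounded, and so are the integrands of $dW_s$ and the products $|h_s|\lambda_s$.
The Wiener integrals stopped at $T_n$ are thus martingales, and by~(B) so are
the stopped compensated integrals. It follows that
\[
\EE(\Tr\Delta_{\tau\wedge T_n}\,|\,\Gc_t)\leq\Tr\Delta_t .
\]
The paths of $\Delta$ are c\`adl\`ag, so $T_n\to\infty$ almost surely, and the
conditional Fatou lemma finishes the proof.\qed

\begin{rk}\label{rk:time}
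We never used that $H$ and the $V_\xi$ are constant. The proof applies unchanged
when they are predictable processes, uniformly bounded on bounded time intervals
and the same in~\eqref{eq:rho} and~\eqref{eq:rhoe}. The submartingale property
therefore holds for the time-varying coefficients mentioned in~\cite{APR}, under
this boundedness condition, and under bounded feedback computed from the
estimate.
\end{rk}

\section{Conclusion}\label{sec:conclusion}

For the finite-dimensional jump-diffusion SMEs of~\cite{APR}, stability follows
from one matrix inequality and one linear equation. The restrictions on the
detector parameters serve only to make $\Jc_s$ and $\Rc$ sums of maps
$X\mapsto AXA^\dag$. Singular states need no separate treatment, and the rule
used to restart the estimate after a click that it deemed impossible does not
affect the conclusion.

Like the original theorem, the argument does not decide whether the fidelity
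tends to one. It also leaves aside the closing question of~\cite{APR}, which
asks for a description of all the measures of distance that are supermartingales
for these filters. Proposition~\ref{pr:linear} makes no reference to the
fidelity, and may be of use for that question.

\end{document}
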